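# Rank Aware Guarantees for Greedy Joint Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—The restricted isometry guarantees of Blanchard, Cermak, Hanle, and Jing for five greedy joint sparse recovery algorithms are the same for one measurement vector as for many. We relax all five conditions for signals whose nonzero rows are weakly correlated, with no assumption on the row lengths. The usual bounds then need to hold only after a few extreme eigenvalues of each Gram submatrix are discarded. For Simultaneous Hard Thresholding Pursuit (SHTP), the restricted condition number may be arbitrarily large. For Gaussian matrices and sufficiently small row coherence $\gamma$, SHTP recovers all such signals whenever $k/m<0.033$, at every undersampling ratio. It needs $O(k+k\log(n/k)/\log(1/\gamma))$ measurements, which is optimal for the stability achieved. For a signal fixed independently of the matrix, SHTP with a suitable step size succeeds at every ratio $k/m<1$. Its weak phase transition therefore tends to one as the number of measurement vectors grows.**

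***Index Terms*—Compressed sensing, greedy algorithms, multiple measurement vectors, joint sparsity, rank awareness, phase transitions**

## I. Introduction

### A. Joint Sparse Recovery of Multiple Measurement Vectors

In the multiple measurement vector (MMV) problem one observes $Y=AX+E$. The $m\times n$ matrix $A$ is known, $m<n$, and the $n\times l$ matrix $X$ is concentrated on at most $k$ rows. Blanchard, Cermak, Hanle, and Jing [1] studied simultaneous versions of Iterative Hard Thresholding (SIHT), Hard Thresholding Pursuit (SHTP), their normalized variants (SNIHT, SNHTP), and Compressive Sampling Matching Pursuit (SCoSaMP). Under conditions on the asymmetric restricted isometry property (ARIP) constants of $A$, their Theorem 1 gives

$$\|X^j-X_{(T)}\|_F\le\mu^j\|X_{(T)}\|_F+\frac{\xi}{1-\mu}\|Y-AX_{(T)}\|_F, \tag{1}$$

where $\mu<1$ and $X_{(T)}$ retains the $k$ longest rows of $X$.

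These conditions do not involve $l$. For Gaussian matrices they certify ratios $k/m$ of order $10^{-3}$, and the certified ratio vanishes as $m/n\to0$. The experiments in [1] show a large gain as $l$ grows. The authors asked whether the algorithms are in some sense rank aware, and noted that no average case analysis was available.

### B. Prior Art and Contributions

In terms of the symmetric restricted isometry constants $R_q$, the best published versions of the conditions in [1] known to us are $R_{3k}<1/\sqrt3$ for HTP, due to Foucart [2], [3], and $R_{3k}<(\sqrt5-1)/2$ for IHT and $R_{4k}<0.5102$ for CoSaMP, due to Zhao and Luo [4]. The last two rest on a thresholding inequality also found by Shen and Li [5]. None of these conditions improves with $l$.

A benefit from multiple vectors has been proved for other methods. There are average case analyses of one-step thresholding and orthogonal matching pursuit [6] and of convex relaxation [7]. There are explicitly rank aware pursuits [8]–[11], and a message passing algorithm with James–Stein shrinkage [12]. Weak correlation between rows is also exploited by covariance methods [13] and, when the rows lie in known subspaces, in fusion frame recovery [14].

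We leave the algorithms of [1] unchanged and prove:

- a bound of the form (1) for all five algorithms under weaker conditions on $A$, for signals with weakly correlated rows (Theorem 1);
- a lower bound on the strong phase transition of SHTP for such signals that is independent of $m/n$, and a measurement count of optimal order (Theorem 2 and Proposition 1);
- a weak phase transition for SHTP that tends to one, and the exact limiting threshold for the unit step size (Theorem 3 and Proposition 2).

The proofs track the error in both the Frobenius and the spectral norm. A few extreme eigenvalues can affect the Frobenius norm only through the spectral norm. Weak correlation between rows makes the spectral norm contract.

The Frobenius estimates follow [2] and [4]. Conditioning on the columns of a candidate support and then taking a union bound over supports follows the single vector analysis of Cartis and Thompson [15].

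### C. Organization

Section II states the deterministic guarantees. Section III applies them to Gaussian matrices and gives the average case result. The proofs for the two sections are in Appendices A and B, respectively.

## II. Recovery Guarantees

### A. Notation

All matrices are real, $A^*$ is the transpose, and $\|\cdot\|_2$ is the Euclidean or spectral norm. We write $A_i$ for the $i$th column of $A$ and $A_S$ for the submatrix with columns in $S$. The $i$th row of $X$ is $X_{(i)}$, and $X_{(S)}$ is $X$ with the rows outside $S$ set to zero. The pseudoinverse $A_S^\dagger$ is padded with zero rows to size $n\times m$, and $P_S^\perp=I-AA_S^\dagger$.

The *row coherence* of $X$ is

$$\gamma(X)=\max_{i\ne t}\frac{|\langle X_{(i)},X_{(t)}\rangle|}{\|X_{(i)}\|_2\|X_{(t)}\|_2}, \tag{2}$$

where the maximum is over nonzero rows and an empty maximum is zero. It does not depend on the row lengths.

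Suppose the $k$ nonzero rows are arbitrary multiples of independent random sign vectors. Hoeffding's inequality gives $\gamma(X)\le\gamma$ with probability at least $1-k^2e^{-l\gamma^2/2}$. Thus $l=O(\log k)$ vectors suffice for any fixed coherence.

### B. Greedy MMV Algorithms

Let $\mathtt{DetectSupport}(Z,q)$ return the indices of the $q$ longest rows of $Z$, with ties broken arbitrarily. The algorithms start from $X^0=0$ and a set $T^0$ of size $k$.

SIHT and SHTP compute

$$V^j=X^{j-1}+\omega^jA^*(Y-AX^{j-1}),\qquad T^j=\mathtt{DetectSupport}(V^j,k).$$

SIHT then sets $X^j=V^j_{(T^j)}$, while SHTP sets $X^j=A_{T^j}^\dagger Y$. Both use a fixed step $\omega^j=\omega>0$. SNIHT and SNHTP instead use $\omega^j=\|D\|_F^2/\|AD\|_F^2$, where $D=(A^*(Y-AX^{j-1}))_{(T^{j-1})}$.

SCoSaMP computes

$$Q^j=T^{j-1}\cup\mathtt{DetectSupport}(A^*(Y-AX^{j-1}),2k),\qquad V^j=A_{Q^j}^\dagger Y,$$

and then sets $T^j=\mathtt{DetectSupport}(V^j,k)$ and $X^j=V^j_{(T^j)}$.

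### C. Sufficient Restricted Isometry Properties

**Definition 1** (Trimmed ARIP Constants). *For $|Q|=q$, let $\lambda_1(Q)\le\dots\le\lambda_q(Q)$ be the eigenvalues of $A_Q^*A_Q$. For an integer $0\le p<q/2$, define*

$$1-L_{q,p}=\min_{|Q|=q}\lambda_{p+1}(Q),\qquad 1+U_{q,p}=\max_{|Q|=q}\lambda_{q-p}(Q),$$

*and $R_{q,p}=\max\{L_{q,p},U_{q,p}\}$.*

For $p=0$ we write $L_q,U_q,R_q$. These are the constants of [1], [16], except that we do not force them to be nonnegative.

Let $\Omega$ be the set of possible step sizes. It is $\{\omega\}$ for SIHT and SHTP, $\{1\}$ for SCoSaMP, and $[(1+U_k)^{-1},(1-L_k)^{-1}]$ for the normalized algorithms. When the normalized step is $0/0$, as happens in SNHTP after an exact projection, any element of $\Omega$ may be used. Put

$$\phi_p=\max_{\omega\in\Omega}\max\{|1-\omega(1+U_{3k,p})|,\ |1-\omega(1-L_{3k,p})|\}, \tag{3}$$

and let $\alpha=(1+\sqrt5)/2$.

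| alg | ARIP condition | Trimmed condition | $\mu^{alg}$ |
|---|---|---|---|
| SIHT, SNIHT | $\phi_0<1$ | $\alpha\phi_p<1$ | $\max\{\phi_0,\alpha\phi_p\}$ |
| SHTP, SNHTP | $L_{k+1}<1$ | $\sqrt3\,\phi_p<1$ | $\sqrt{2\phi_p^2/(1-\phi_p^2)}$ |
| SCoSaMP | $R_{3k+1}\le5/6$ | $3R^2+2\alpha R^4<1$ | $R\sqrt{2(1+\alpha R^2)/(1-R^2)}$ |

**Table I.** Sufficient conditions and convergence factors. In the last row $R=R_{4k,p}$, and the trimmed condition is $R<0.5101\ldots$

**Theorem 1** (Simultaneous Sparse Approximation). *There is an absolute constant $c$ with the following property. Let $0\le p<k\le n/4$, suppose $A$ satisfies both conditions in a row of Table I, and let $\mu^{alg}<\mu<1$. Let $\kappa\ge2$ be an upper bound for*

$$p,\quad 1+U_{4k},\quad \frac1{1-L_{k+1}},\quad \frac1{\mu-\mu^{alg}},\quad \frac1{1-\mu},\quad\text{and}\quad \omega^{\pm1}\ \ (\omega\in\Omega).$$

*Let $X$ be any $n\times l$ matrix and $T$ any index set with*

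$$|T|\le k-\kappa^c,\qquad \gamma(X_{(T)})\le\kappa^{-c}. \tag{4}$$

*Write $Y=AX+E=AX_{(T)}+\tilde E$. Then for every $E$ and every $j\ge1$, the iterates of the corresponding algorithm satisfy*

$$\|X^j-X_{(T)}\|_F\le\kappa^c\left(\mu^j\|X_{(T)}\|_F+\|\tilde E\|_F\right). \tag{5}$$

**Corollary 1** (Simultaneous Exact Recovery). *In Theorem 1, suppose $E=0$ and $T$ is the row support of $X$. If $\kappa^c\mu^j\|X\|_F<\min_{i\in T}\|X_{(i)}\|_2$, then $T\subset T^j$. In that case $X^j=X$ for SHTP and SNHTP, and $X^{j+1}=X$ for SCoSaMP.*

For $p=0$, each trimmed condition implies the ARIP condition beside it. With unit steps the table then reduces to the conditions of [2]–[4], which need no restriction on the signal. Every matrix admitted by [1, Theorem 1] is admitted here, since $\phi_p\le\phi_0$ and $R_{4k,p}\le R_{4k}$. For the normalized algorithms one also uses $\phi_0\le(U_{3k}+L_{3k})/(1-L_k)$ [1, Lemma 5].

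The new content is the case $p\ge1$. Its price is the prefactor in (5) and the hypothesis (4), which asks for small row coherence and a few spare indices. In the proportional growth regime below, the number of spare indices stays bounded as $k\to\infty$.

## III. Algorithm Comparison

A Gaussian matrix has independent $\mathcal N(0,1/m)$ entries. *Proportional growth* means that $m\to\infty$ with $m/n\to\delta\in(0,1)$ and $k/m\to\rho\in(0,1)$.

### A. Strong Phase Transitions

For fixed $\rho$, any condition that bounds $(1+U_k)/(1-L_k)$ by a constant fails for Gaussian matrices when $\delta$ is small. Indeed, $1-L_k\le\|A_1\|_2^2\to1$. On the other hand, $1+U_k$ is at least the sum of the $k$ largest squared entries in the first row of $A$, and this sum grows like $2\rho\log(1/\delta)$.

Trimming removes the dependence on $\delta$. By Lemma 6, a sufficiently large constant $p$ places the trimmed spectrum in any prescribed neighborhood of $[(1-\sqrt{q/m})^2,(1+\sqrt{q/m})^2]$. The trimmed condition of Table I therefore holds with overwhelming probability in the following ranges.

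| alg | Range | Condition in [2]–[4] | Remaining condition under (4) |
|---|---|---|---|
| SIHT, $\omega=1$ | $\rho<0.024$ | $R_{3k}<0.618$ | $R_{3k}<1$ |
| SHTP, $\omega=1/(1+3\rho)$ | $\rho<0.033$ | $R_{3k}<0.577$ (unit step) | $L_{k+1}<1$ |
| SCoSaMP | $\rho<0.013$ | $R_{4k}<0.510$ | $R_{3k+1}\le5/6$ |

**Table II.** Consequences of Theorem 1 for Gaussian matrices.

For SHTP the remaining condition holds almost surely. Quantifying it gives the next theorem.

**Theorem 2** (Uniform Recovery). *Let $A$ be Gaussian.*

*(i) Fix $\delta\in(0,1)$ and $0<\rho<(5-2\sqrt6)/3=0.0336\ldots$, and let $\omega=1/(1+3\rho)$. There are $\kappa$ and $\mu<1$, depending only on $(\delta,\rho)$, such that the following holds under proportional growth for all large $m$. With probability at least $1-3e^{-k}$, SHTP satisfies (5) simultaneously for all $l$, $X$, $T$, and $E$ obeying (4).*

*(ii) There are absolute constants $\gamma_1,C_1>0$ such that the following holds. Let $0<\gamma\le\gamma_1$ and*

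$$m\ge C_1k\left(1+\frac{\log(n/k)}{\log(1/\gamma)}\right). \tag{6}$$

*With probability at least $1-3e^{-k}$, SHTP with $\omega=1$ satisfies*

$$\|X^j-X_{(T)}\|_F\le\gamma^{-1}\left(2^{-j}\|X_{(T)}\|_F+\|\tilde E\|_F\right)$$

*simultaneously for all $l$, $X$, $T$, and $E$ with $|T|\le k-1/\gamma$ and $\gamma(X_{(T)})\le\gamma$.*

For example, $m=O(k)$ suffices when $n$ is polynomial in $k$ and $\gamma=k^{-0.01}$. No choice of matrix and decoder achieves this stability with fewer measurements, up to a constant factor.

**Proposition 1.** *Let $\gamma\le1/2$ and $2/\gamma\le k<n$, and let $A$ be any $m\times n$ matrix with $1+U_k\le1/\gamma$. Suppose a map $Y\mapsto\hat X$ satisfies $\|\hat X-X\|_F\le\gamma^{-1}\|Y-AX\|_F$ for all $Y$ and all $n\times k$ matrices $X$ with at most $k/2$ nonzero rows and $\gamma(X)\le\gamma$. Then (6) holds with some positive absolute constant in place of $C_1$.*

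### B. Weak Phase Transitions

When the signal is fixed independently of $A$, no spare indices are needed and the whole range $\rho<1$ is available.

**Theorem 3** (Average Case Recovery). *Fix $\delta,\rho\in(0,1)$ and a step size with*

$$\sqrt\rho<\omega(1-\rho)<1/\sqrt\rho. \tag{7}$$

*Put*

$$r=\max\left\{\omega(1-\rho),\frac1{\omega(1-\rho)}\right\},\qquad \mu_*=\sqrt{\frac{(r^2-1)\rho}{1-\rho}}<1,$$

*and let $\mu_*<\mu<1$. There are $\gamma_0,c_0,C>0$, depending only on $\delta,\rho,\omega,\mu$, such that the following holds under proportional growth for all large $m$.*

*Fix $X$ and a set $T$ with $|T|=k$, and assume one of the following:*

*(a) $\gamma(X_{(T)})\le\gamma_0$;*

*(b) $\|X_{(T)}\|_2\le\gamma_0\|X_{(J)}\|_F$ for every $J\subset T$ with $|J|\ge\gamma_0k$.*

*Then, with probability at least $1-e^{-c_0m}$ over a Gaussian $A$, SHTP satisfies*

$$\|X^j-X_{(T)}\|_F\le C\left(\mu^j\|X_{(T)}\|_F+\|\tilde E\|_F\right)$$

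*for every $E$, every starting point $X^0$, and every $j\ge1$.*

The step $\omega=1/(1-\rho)$ satisfies (7) for every $\rho<1$ and gives $\mu_*=0$. Hypothesis (a) covers $l=O(\log k)$ vectors with arbitrary row lengths.

Hypothesis (b) covers a number of vectors that does not grow with $k$. For the random sign signals used in the experiments of [1], with $l$ fixed, we have $\|X\|_2^2/k\to1$ in probability and $\|X_{(J)}\|_F^2=l|J|$. So (b) holds with probability tending to one once $l>\gamma_0^{-3}$. For this ensemble and the step $1/(1-\rho)$, the weak phase transition of SHTP thus tends to $1$ as $l\to\infty$, at every $\delta$.

The lower bound in (7) is sharp.

**Proposition 2.** *Suppose $\omega(1-\rho)<\sqrt\rho$ and $\delta\rho<1/2$. Let $X$ have $k$ orthonormal nonzero rows, let $E=0$, and fix a set $S$ of $k$ indices disjoint from the support of $X$. For Gaussian $A$ under proportional growth, $A_S^\dagger Y$ is a fixed point of SHTP with probability tending to one.*

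For $\omega=1$, condition (7) reads $\rho<(3-\sqrt5)/2=0.381\ldots$ This is therefore the exact point at which recovery from every starting point first fails, in the limit of small row coherence.

### C. Comparison to Rank Aware Algorithms

Subspace methods recover noiseless signals of full rank $k$ from $k+1$ measurements [8], [10], [11], which requires $l\ge k$. For smaller rank, the uniform guarantee of [11] bounds an untrimmed restricted isometry constant of order at least $k+1$. For Gaussian matrices it therefore needs $m$ of order $k\log(n/k)$, which (6) improves by the factor $\log(1/\gamma)$ until $m$ reaches order $k$.

For a fixed signal, Blanchard and Davies [9] obtain $m\gtrsim k(1+\log(n)/\operatorname{rank}X)$ for rank aware pursuits. With $O(\log k)$ weakly correlated vectors, Theorem 3 reaches $m=(1+\epsilon)k$ for any fixed $\epsilon>0$.

The limit $\rho=1$ is also reached, through state evolution, by the message passing algorithm of Dey and Donoho [12]. Theorem 3 shows that SHTP reaches it too, with arbitrary row lengths, adversarial noise, and any starting point.

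## IV. Conclusion

All five algorithms of [1] provably benefit from multiple measurement vectors, provided that diversity is measured by row coherence. For SHTP the benefit changes the order of the number of measurements.

The results give nothing new for $l=1$. The coherence thresholds are small and have not been optimized, so they do not predict the curves observed in [1] for $l\le10$. The weak phase transitions of the other four algorithms remain open.

## Appendix A: Proofs of Recovery Guarantees

In both appendices we write $X$ for $X_{(T)}$, so that $Y=AX+\tilde E$. Put

$$\nu=\|\tilde E\|_F,\qquad x_i=\|X_{(i)}\|_2,\qquad u_i=X_{(i)}^*/x_i,$$

with $u_i=0$ if $x_i=0$. For an index set $S$, put

$$f(S)=\|X_{(T\setminus S)}\|_F,\qquad g(S)=\|X_{(T\setminus S)}\|_2\le f(S).$$

In this appendix $\gamma=\gamma(X)$, $s=k-|T|$, and $\varepsilon=\sqrt\gamma+s^{-1/2}$. The letter $C$ denotes a quantity bounded by a fixed absolute power of $\kappa$. It may change from line to line, but the power never depends on the constant $c$ in (4).

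### A. Technical Lemmas

**Lemma 1.** *Let $q\le4k$ and $\omega\in\Omega$, and suppose $|1-\omega\lambda|\le\phi$ for all $\lambda\in[1-L_{q,p},1+U_{q,p}]$. If $|Q|\le q$ and $Z=Z_{(Q)}$, then*

$$\|((I-\omega A^*A)Z)_{(Q)}\|_F\le\phi\|Z\|_F+C\|Z\|_2.$$

*Proof:* By Definition 1 and interlacing, at most $2p$ eigenvalues of $A_Q^*A_Q$ lie outside the stated interval. Hence $I-\omega A_Q^*A_Q=D_0+D_1$, where $\|D_0\|_2\le\phi$ and $\|D_1\|_F\le\sqrt{2p}\,\kappa^2$. Now use $\|D_1Z\|_F\le\|D_1\|_F\|Z\|_2$. ∎

**Lemma 2.** *Let $q,\omega,\phi$ be as in Lemma 1, with $\phi\le3/5$. Suppose $A_S$ has full column rank with $\|A_S^\dagger\|_2\le C$, and let $Q\supset S\cup T$ with $|Q|\le q$. Put $Z=X-A_S^\dagger AX$ and $H=((I-\omega A^*A)Z)_{(Q)}$. Then $\|Z\|_F\le Cf(S)$, $\|Z\|_2\le Cg(S)$, and*

$$\|Z_{(S)}\|_F\le\|H\|_F\le\frac{\phi}{\sqrt{1-\phi^2}}f(S)+Cg(S).$$

*Proof:* The first two bounds follow from $Z=(I-A_S^\dagger A)X_{(T\setminus S)}$. The normal equations give $H_{(S)}=Z_{(S)}$, and $Z$ agrees with $X$ outside $S$. Lemma 1 therefore gives

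$$\|H\|_F\le\phi\sqrt{f(S)^2+\|H\|_F^2}+Cg(S).$$

The function $t\mapsto t-\phi\sqrt{f(S)^2+t^2}$ increases at rate at least $1-\phi$ and vanishes at $\phi f(S)/\sqrt{1-\phi^2}$. The claim follows. ∎

**Lemma 3.** *For $J\subset T$ and $i\in T$,*

$$\|X_{(J\setminus\{i\})}u_i\|_2\le\gamma\|X_{(J)}\|_F,\qquad \|X_{(J)}\|_2\le\max_{t\in J}x_t+\sqrt\gamma\,\|X_{(J)}\|_F.$$

*Moreover, for every scalar $b_0$ and vector $b$,*

$$\|b_0X_{(i)}+b^*X_{(J\setminus\{i\})}\|_2\ge|b_0|x_i-\gamma\|b\|_2\|X_{(J)}\|_F.$$

*Proof:* The first bound follows from $|X_{(t)}u_i|\le\gamma x_t$ for $t\ne i$. The off-diagonal part of $X_{(J)}X_{(J)}^*$ has Frobenius norm at most $\gamma\|X_{(J)}\|_F^2$, which gives the second. For the third, multiply by $u_i$ and use the first. ∎

Define the seminorm $[Z]=\max_{i\in T}\|Zu_i\|_2$, so that $[Z]\le\|Z\|_2$. Inequality (8) below is the row version of the bound in [4], [5].

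**Lemma 4.** *Let $V$ be any $n\times l$ matrix, and put $S'=\mathtt{DetectSupport}(V,k)$, $K=(X-V)_{(T\cup S')}$, and $Z'=X-V_{(S')}$. Then*

$$\|Z'\|_F\le\alpha\|K\|_F, \tag{8}$$

$$[Z']\le[K]+2\varepsilon\|K\|_F, \tag{9}$$

$$\|Z'\|_2\le\|K\|_2+[K]+2\varepsilon\|K\|_F. \tag{10}$$

*Proof:* Let $J=T\setminus S'$ and choose $W\subset S'\setminus T$ with $|W|=|J|$. We have $Z'=K_{(S')}+X_{(J)}$ and $\|V_{(J)}\|_F\le\|V_{(W)}\|_F=\|K_{(W)}\|_F$. Hence

$$\|X_{(J)}\|_F\le\|K_{(J)}\|_F+\|K_{(W)}\|_F\le2\|K\|_F.$$

Now (8) follows from the scalar inequality $b^2+(a+b)^2\le\alpha^2(a^2+b^2)$.

The set $S'\setminus T$ has at least $s$ elements, and $V=-K$ on it. So every row of $V$ outside $S'$ has norm at most $\tau=\|K\|_F/\sqrt s$. It follows that $|x_i-K_{(i)}u_i|\le\tau$ for $i\in J$.

By Lemma 3, for every $i\in T$ the vector $Z'u_i$ is then within $\tau+\gamma\|X_{(J)}\|_F$ of $K_{(S'\cup\{i\})}u_i$. This proves (9). Finally, $\max_{i\in J}x_i\le[K]+\tau$, and the second bound of Lemma 3 gives (10). ∎

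For $|S|=k$, define the noiseless proxy

$$V^S=BX=X_{(S)}+BX_{(T\setminus S)},\qquad B=(A_S^\dagger+\omega A^*P_S^\perp)A. \tag{11}$$

**Lemma 5.** *Assume only that $|T|\le k$ and that $\kappa\ge2$ bounds $1+U_k$, $(1-L_{k+1})^{-1}$, and $\omega^{\pm1}$. Suppose an SHTP iteration with step $\omega$ moves from the iterate $A_S^\dagger Y$ to the support $S'$. Let $J=T\setminus S'$, and let $W\subset S'\setminus T$ have $|W|=|J|$. Then $\|A_S^\dagger Y-X\|_F\le C(f(S)+\nu)$ and*

$$\|V^S_{(J)}\|_F\le\|V^S_{(W)}\|_F+C\nu. \tag{12}$$

*If $J\neq\emptyset$, put $\tau=\min_{i\in S'\setminus T}\|V^S_{(i)}\|_2$. Then $\tau\le Cf(S)/\sqrt{|S'\setminus T|}$ and*

$$g(S')\le C(\tau+\gamma f(S)+\nu)+\sqrt\gamma\,f(S'). \tag{13}$$

*Proof:* The first claim follows from $A_S^\dagger Y-X=(A_S^\dagger A-I)X_{(T\setminus S)}+A_S^\dagger\tilde E$.

The algorithm selects the $k$ longest rows of $V^S+N$, where $N=(A_S^\dagger+\omega A^*P_S^\perp)\tilde E$. Any $k$ rows of $N$ have Frobenius norm at most $C\nu$. This gives (12), and also $\|V^S_{(i)}\|_2\le\tau+C\nu$ for $i\in J$.

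Every $k\times k$ submatrix of $B$ has norm at most $C$, so (11) gives the bound on $\tau$. It also shows that

$$V^S_{(i)}=b_0X_{(i)}+b^*X_{((T\setminus S)\setminus\{i\})},\qquad \|b\|_2\le C.$$

Here $b_0=1$ if $i\in S$. Otherwise $b_0=\omega\|P_S^\perp A_i\|_2^2\ge\omega(1-L_{k+1})\ge\kappa^{-2}$. The third bound of Lemma 3 yields $x_i\le C(\tau+\gamma f(S)+\nu)$ for all $i\in J$, and the second yields (13). ∎

### B. Algorithm Specific Theorems

Assume the hypotheses of Theorem 1, and let $\theta=(\mu+\mu^{alg})/2$. For each algorithm we define two quantities $f,g$ whose values $f',g'$ at the next iteration satisfy

$$f'\le\theta f+C(g+\nu),\qquad g'\le\theta g+C(\varepsilon f+\nu). \tag{14}$$

**Theorem 4** (SIHT and SNIHT). *With $Z=X-X^j$, (14) holds for $f=\|Z\|_F$ and $g=\|Z\|_2+[Z]/(\theta-\phi_0)$.*

*Proof:* Apply Lemma 4 to $V=V^{j+1}$. Up to a term of Frobenius norm at most $C\nu$, the matrix $K$ consists of rows of $(I-\omega^{j+1}A^*A)Z$ indexed by a subset of $T\cup T^j\cup T^{j+1}$. This union has at most $3k$ elements and supports $Z$. By Lemma 1 and the definition of $\phi_0$,

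$$\|K\|_F\le\phi_pf+C(\|Z\|_2+\nu),\qquad [K]\le\phi_0[Z]+C\nu,\qquad \|K\|_2\le\phi_0\|Z\|_2+C\nu.$$

Now (8) gives the first part of (14). Since $\|K\|_F\le C(f+\nu)$, (9) and (10) give

$$[Z']\le\phi_0[Z]+C(\varepsilon f+\nu),\qquad \|Z'\|_2\le\phi_0\|Z\|_2+[Z]+C(\varepsilon f+\nu).$$

Divide the first of these by $\theta-\phi_0\ge1/(2\kappa)$ and add it to the second. ∎

**Theorem 5** (SHTP and SNHTP). *For $j\ge1$, (14) holds for $f=f(T^j)$ and $g=g(T^j)$.*

*Proof:* Take $S=T^j$ and $S'=T^{j+1}$, with $J$ and $W$ as in Lemma 5. We may assume $J\ne\emptyset$. Apply Lemma 2 with $Q=S\cup T\cup W$, $q=3k$, and $\phi=\phi_p$. Then $H=(X-V^S)_{(Q)}$, and (12) gives

$$f'\le\|H_{(J)}\|_F+\|H_{(W)}\|_F+C\nu\le\sqrt2\,\|H\|_F+C\nu\le\mu^{alg}f+C(g+\nu).$$

In particular, $f'\le C(f+\nu)$. Since $|S'\setminus T|\ge s$, (13) gives $g'\le C(\varepsilon f+\nu)$. ∎

**Theorem 6** (SCoSaMP). *If $c$ is large enough, then for $j\ge1$, (14) holds for $f=f(Q^j)$ and $g=g(Q^j)$. Moreover, $\|X-X^j\|_F\le C(f+\nu)$.*

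*Proof:* Write $Q=Q^j$, $R=R_{4k,p}$, and $Z=X-X^j$. Lemma 2 applies to the projection onto $Q$, with $q=4k$, $\omega=1$, and $\phi=R$. It gives $\|X-V^j\|_F\le C(f+\nu)$, $\|X-V^j\|_2\le C(g+\nu)$, and

$$\|X_{(Q)}-V^j\|_F\le\frac{Rf}{\sqrt{1-R^2}}+C(g+\nu).$$

We have $\|Z\|_F^2=f^2+\|X_{(Q)}-X^j\|_F^2$. Apply (8) with $X_{(Q)}$ in place of $X$, and apply (10) with $X$ itself. Since $\alpha^2-1=\alpha$, this gives

$$\|Z\|_F\le f\sqrt{\frac{1+\alpha R^2}{1-R^2}}+C(g+\nu),\qquad \|Z\|_2\le C(g+\varepsilon f+\nu). \tag{15}$$

In particular, $\|Z\|_F\le C(f+\nu)$.

Let $\Gamma=A^*(AZ+\tilde E)$, $S=\mathtt{DetectSupport}(\Gamma,2k)$, and $J=T\setminus(S\cup T^j)=T\setminus Q^{j+1}$. There is a set $W\subset S\setminus(T\cup T^j)$ with $|W|=|J|$. We have $Z_{(J)}=X_{(J)}$, $Z_{(W)}=0$, and $\|\Gamma_{(J)}\|_F\le\|\Gamma_{(W)}\|_F$. By Lemma 1 and (15),

$$f'\le\sqrt2\,\|(Z-\Gamma)_{(J\cup W)}\|_F\le\sqrt2R\|Z\|_F+C(\|Z\|_2+\nu)\le(\mu^{alg}+C\varepsilon)f+C(g+\nu).$$

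By (4), this is the first part of (14) when $c$ is large.

For the second part, fix $i\in J$. Since $i\notin S$,

$$\|\Gamma_{(i)}\|_2\le\|\Gamma_{(S)}\|_F/\sqrt{2k}\le C(\varepsilon f+\nu).$$

Let $P=T\setminus(Q\cap T^j)$, which contains $i$. The matrix $Z$ agrees with $X$ on $P$, so $\|X_{(P)}\|_F\le C(f+\nu)$. Up to an error of norm at most $C\nu$,

$$\Gamma_{(i)}=\sum_{t\in P}b_tX_{(t)},\qquad b_t=A_i^*\left(A_t-A(A_Q^\dagger A_t)_{(T^j)}\right),$$

and the vector $(b_t)_{t\in P}$ has norm at most $C$.

We claim that $b_i\ge1/250$. If $i\in Q$, then $b_i=\|A_i\|_2^2\ge1/6$, because $i\notin T^j$.

Suppose $i\notin Q$, and put $\sigma=5/6$. Wielandt's inequality [17] gives $|\langle Ax,Ay\rangle|\le\sigma\|Ax\|_2\|Ay\|_2$ whenever $x$ and $y$ have disjoint supports of total size at most $3k+1$. Write

$$z=AA_Q^\dagger A_i=v+w,\qquad v=A(A_Q^\dagger A_i)_{(T^j)}.$$

Since $\|z\|_2^2=\langle z,A_i\rangle$, we have $\|z\|_2\le\sigma\|A_i\|_2$. Also,

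$$\|z\|_2^2\ge\|v\|_2^2+\|w\|_2^2-2\sigma\|v\|_2\|w\|_2\ge\sqrt{1-\sigma^2}\,(\|v\|_2^2-\|w\|_2^2),$$

where the last step is the Cauchy–Schwarz inequality in $\mathbb R^2$. Since $2\langle A_i,v\rangle=2\langle z,v\rangle=\|z\|_2^2+\|v\|_2^2-\|w\|_2^2$, we obtain

$$b_i=\|A_i\|_2^2-\langle A_i,v\rangle\ge\|A_i\|_2^2\left(1-\frac{\sigma^2}{2}\Big(1+\frac1{\sqrt{1-\sigma^2}}\Big)\right)\ge\frac{0.024}{6}=\frac1{250}.$$

Lemma 3 now gives $x_i\le C(\varepsilon f+\nu)$ for every $i\in J$. Hence $g'\le\max_{i\in J}x_i+\sqrt\gamma f'\le C(\varepsilon f+\nu)$. ∎

### C. Proof of Main Results

*Proof of Theorem 1:* Let $\beta\ge1$ be a common value for the constants $C$ in (14), and put $\lambda=\beta/(\mu-\theta)$. By (4), $\varepsilon\le2\kappa^{-c/2}$. This is at most $(\mu-\theta)^2/\beta^2$ when $c$ is large. Then (14) gives

$$f'+\lambda g'\le(\theta+\lambda\beta\varepsilon)f+(\beta+\lambda\theta)g+2\lambda\beta\nu\le\mu(f+\lambda g)+2\lambda\beta\nu.$$

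We have $f+\lambda g\le C\|X\|_F$ at iteration $0$ for SIHT and SNIHT, and at iteration $1$ for the other algorithms. Since $1/\mu\le\kappa$ and $1/(1-\mu)\le\kappa$, induction gives $f\le C(\mu^j\|X\|_F+\nu)$ at iteration $j$. In every case $\|X^j-X\|_F\le C(f+\nu)$. Enlarging $c$ if necessary proves (5). ∎

*Proof of Corollary 1:* An index $i\in T\setminus T^j$ would give $\|X^j-X\|_F\ge x_i$, contradicting (5). Projection onto an independent set of columns containing $T$ returns $X$. ∎

## Appendix B: Proofs of the Phase Transitions

We use four standard facts. Let $G$ be an $m\times q$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $t>0$.

- **(G1)** The event $\sigma_{\max}(G)>1+\sqrt{q/m}+t$ has probability at most $e^{-mt^2/2}$. For $q\le m$, so does the event $\sigma_{\min}(G)<1-\sqrt{q/m}-t$ [18, Ch. 9].
- **(G2)** If a set of matrices has probability at least $1/2$, then the Frobenius distance from $G$ to that set exceeds $t$ with probability at most $e^{-mt^2/2}$ [19].
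- **(G3)** For $2\le q\le m$ and $d=m-q+1$, $\mathbb P(\sigma_{\min}(G)\le t)\le(emt/d)^d$. This is due to Chen and Dongarra; see [20, Prop. A.3].
- **(G4)** A locally Lipschitz function $F$ of a standard Gaussian vector satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|_2^2$ [19].

### A. Strong Phase Transitions

**Lemma 6.** *Let $A$ be Gaussian, $k<m<n$, and $\Lambda=(k/m)\log(en/k)$. Each of the following holds with probability at least $1-e^{-k}$.*

*(i)* $\displaystyle\sqrt{1-L_{k+1}}\ge\frac{m-k}{em}\exp\Big(-\frac{3m\Lambda}{m-k}\Big)$.

*(ii) For given $k\le q\le\min\{4k,m\}$ and $0\le p<q/2$, both $\sqrt{1-L_{q,p}}$ and $\sqrt{1+U_{q,p}}$ differ from $1$ by at most*

$$\sqrt{q/m}+2/\sqrt m+\sqrt{10\Lambda/(p+1)}.$$

*Proof:* Part (i) follows from (G3) and a union bound over at most $e^{2m\Lambda}$ sets, since $m\Lambda\ge k$.

For (ii), consider the $m\times q$ matrices whose singular values all lie within $\sqrt{q/m}+2/\sqrt m$ of $1$. By (G1), this set has probability at least $1/2$. There are at most $e^{4m\Lambda}$ sets $Q$ of size $q$. By (G2), with probability at least $1-e^{-m\Lambda}$, every $A_Q$ is within Frobenius distance $\sqrt{10\Lambda}$ of such a matrix.

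By Mirsky's inequality [17], the Euclidean distance between the ordered singular values of two matrices is at most their Frobenius distance. So at most $p$ singular values move by more than $\sqrt{10\Lambda/(p+1)}$. ∎

*Proof of Theorem 2:* Apply Lemma 6(i), and apply Lemma 6(ii) with the pairs $(3k,p)$ and $(4k,0)$.

(i) Under proportional growth, $\Lambda$ has a finite limit. As $m\to\infty$ and then $p\to\infty$, the resulting bound on $\phi_p$ tends to $2\sqrt{3\rho}/(1+3\rho)$. This is less than $1/\sqrt3$, because $\sqrt{3\rho}<\sqrt3-\sqrt2$. So a fixed $p$ keeps $\mu^{alg}$ bounded away from $1$. The other quantities that $\kappa$ must dominate are bounded in terms of $(\delta,\rho)$, and Theorem 1 applies.

(ii) We may assume $k\ge1/\gamma$. By (6), $\Lambda\le(1+\log(1/\gamma))/C_1$. Take $p=\lceil10^4\Lambda\rceil$. For large $C_1$ and small $\gamma_1$, we have $p<k$, and the deviation in Lemma 6(ii) for $q=3k$ is at most $0.1$. Thus $\phi_p\le0.21$ and $\mu^{alg}\le1/3$.

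With $\mu=1/2$, Lemma 6 allows $\kappa=C_2e^{C_2\Lambda}\le C_2(e/\gamma)^{C_2/C_1}$ for an absolute constant $C_2$. Taking $C_1$ large and then $\gamma_1$ small gives $\kappa^c\le1/\gamma$, and Theorem 1 applies. ∎

*Proof of Proposition 1:* Let $v$ have at most $k/2$ nonzero entries, and let $X$ have orthonormal rows on the support of $v$ and zero rows elsewhere. Form $X'$ by adding $tv$ to the first column of $X$, with $t>0$ so small that $\gamma(X')\le\gamma$. On the input $AX'$ the map must return $X'$. The assumed bound for $X$ then gives $\|Av\|_2\ge\gamma\|v\|_2$. In particular, $m\ge\lfloor k/2\rfloor$.

The rest is the usual packing argument. Let $q=\lfloor k/4\rfloor\ge k/8$. There are at least $(n/4q)^{q/2}$ sets of $q$ indices whose pairwise intersections have fewer than $q/2$ elements [18, Lemma 10.12]. The images under $A$ of their normalized indicator vectors are $\gamma$-separated and lie in a ball of radius $\gamma^{-1/2}$. Comparing volumes gives

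$$(n/k)^{q/2}\le(1+2\gamma^{-3/2})^m\le\gamma^{-4m}.$$

The two lower bounds on $m$ prove the claim. ∎

### B. Weak Phase Transitions

From now on $C$ depends only on $\delta,\rho,\omega,\mu$, and $m$ is large. Put $d=m-k$. By (G1) and Lemma 6(i), there is a constant $\kappa\ge\max\{2,\omega,1/\omega\}$ such that the event

$$\mathcal E=\{\|A\|_2^2\le\kappa,\ \ 1-L_{k+1}\ge1/\kappa\}$$

fails with exponentially small probability. Lemma 5 applies on $\mathcal E$. Let $\bar V^S$ denote the proxy (11) with step size $m/d$.

**Lemma 7.** *Fix $X$, a set $S$ of size $k$, an index set $I$, and $t>0$. Write $f=f(S)$ and $g=g(S)$. Except with probability $e^{-mt^2/2}$, the event $\mathcal E$ implies*

$$\left|\,\|\bar V^S_{(I)}\|_F-\sqrt{\|X_{(I)}\|_F^2+|I|f^2/d}\,\right|\le C\left(tg+f/\sqrt m\right). \tag{16}$$

*Proof:* Let $M=T\setminus S$. We first show that the left side of (16) is at most $Cf/\sqrt m$ with probability at least $3/4$. The squares of both terms on the left are additive in $I$. It therefore suffices to treat the cases $I\subset S$ and $I\cap S=\emptyset$, each with probability $7/8$. In both cases we use Markov's inequality together with

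$$\mathbb E\big(F-\sqrt{\mathbb EF^2}\big)^2\le2\operatorname{Var}F\qquad(F\ge0),$$

applied to $F=\|\bar V^S_{(I)}\|_F$ conditionally on $A_S$.

Suppose $I\subset S$. Then $\bar V^S_{(I)}=X_{(I)}+HAX_{(M)}$, where $H=(A_S^\dagger)_{(I)}$ is independent of $A_M$. Given $A_S$, a direct computation and (G4) give

$$\mathbb EF^2=\|X_{(I)}\|_F^2+\|H\|_F^2f^2/m,\qquad \operatorname{Var}F\le\|H\|_2^2\,g^2/m.$$

We have $\|H\|_2^2\le\kappa$ with probability tending to one. The squared norm of each nonzero row of $A_S^\dagger$ is the inverse squared distance of one column of $A_S$ from the span of the others. It therefore has the law of $m/\chi^2_{d+1}$. Since $\mathbb E|d/\chi^2_{d+1}-1|=O(d^{-1/2})$, we have $\|H\|_F^2/m=(|I|/d)(1+O(m^{-1/2}))$ with probability at least $0.99$. This settles the first case.

Suppose $I\cap S=\emptyset$. In an orthonormal basis for the range of $P_S^\perp$, the vectors $G_i=\sqrt m\,P_S^\perp A_i$ with $i\notin S$ are independent standard Gaussian vectors in $\mathbb R^d$. In these terms,

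$$\bar V^S_{(i)}=\frac1d\sum_{i'\in M}\langle G_i,G_{i'}\rangle X_{(i')}. \tag{17}$$

We have $\mathbb E\|G_i\|_2^4=d^2+2d$ and $\mathbb E\langle G_i,G_{i'}\rangle^2=d$ for $i'\ne i$, and the cross terms have mean zero. Hence

$$\mathbb EF^2=(1+1/d)\|X_{(I)}\|_F^2+|I|f^2/d,$$

where $\|X_{(I)}\|_F\le f$. As a function of the matrix $G$ with columns $G_i$, $F$ has gradient of norm at most $2\|G\|_2\,g/d$. By (G1) and (G4), $\operatorname{Var}F\le Cf^2/m$. This settles the second case.

Let $\mathcal B$ be the set of matrices in $\mathcal E$ for which the left side of (16) is at most $Cf/\sqrt m$. We have shown that $\mathcal B$ has probability at least $1/2$. By (G2), except with probability $e^{-mt^2/2}$, there is an $A'\in\mathcal B$ with $\|A-A'\|_F\le t$.

The matrix $B$ in (11) is a sum of products of $A$, its column submatrices, their transposes, and $(A_S^*A_S)^{-1}$. All these factors have bounded spectral norm on $\mathcal E$. If $A\in\mathcal E$, then changing one factor at a time and using $D^{-1}-D'^{-1}=D^{-1}(D'-D)D'^{-1}$ gives $\|B-B'\|_F\le Ct$. By (11), the proxies for $A$ and $A'$ differ by at most $\|B-B'\|_F\|X_{(M)}\|_2\le Ctg$ in Frobenius norm. ∎

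*Proof of Theorem 3:* Fix $\theta\in(\mu_*,\mu)$ and work on $\mathcal E$. Consider an iteration from $S$ to $S'$, with $J$ and $W$ as in Lemma 5. Write $f,g$ for $f(S),g(S)$, and $f',g'$ for $f(S'),g(S')$. Suppose (16) holds with a given $t$ for the pairs $(S,J)$ and $(S,W)$.

The matrix $V^S$ is obtained from $\bar V^S$ by multiplying the rows outside $S$ by $\omega d/m$. So (12) gives

$$\|\bar V^S_{(J)}\|_F\le r_m\|\bar V^S_{(W)}\|_F+C\nu,\qquad r_m=\max\Big\{\frac{\omega d}m,\frac m{\omega d}\Big\}\to r.$$

Put $y=f\sqrt{|J|/d}$ and $b=C(tg+f/\sqrt m+\nu)$. By (16), $\sqrt{f'^2+y^2}\le r_my+b$. For every $\eta>0$, therefore,

$$f'^2\le(r_m^2-1+\eta)y^2+(1+r_m^2/\eta)b^2.$$

Fix $\eta$ so that $(r_m^2-1+\eta)k/d\le\theta^2$ for large $m$. Then, for a constant $C_0$,

$$f'\le\theta\sqrt{|J|/k}\;f+C_0\left(tg+f/\sqrt m+\nu\right). \tag{18}$$

There are at most $4^n$ pairs $(S,I)$. Except with exponentially small probability, (16) holds for all of them with $t=t_0:=2/\sqrt\delta$. We assume this event, so that (18) holds with $t=t_0$ at every iteration.

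*Case (b).* Choose a constant $a\in(0,1)$ so small that $t_1=\sqrt{8a\log(en/(ak))}$ satisfies $C_0t_1\le(\mu-\theta)/2$ for large $m$. At most $(en/(ak))^{3ak}$ pairs $(S,I)$ have $|T\setminus S|\le ak$ and $|I|\le ak$. Except with probability $e^{-am}$, (16) holds for all of them with $t=t_1$. Take $\gamma_0\le a$.

If both $|T\setminus S|$ and $|J|$ are at most $ak$, then (18) with $t=t_1$ and $g\le f$ gives $f'\le\mu f+C\nu$. Otherwise (b) gives $g\le\|X\|_2\le\gamma_0(f+f')$. For small $\gamma_0$, (18) with $t=t_0$ again gives $f'\le\mu f+C\nu$.

*Case (a).* Let $s$ be a constant chosen below, and put $\varepsilon=\sqrt{\gamma_0}+s^{-1/2}$. Call $S$ *close* if $|T\setminus S|<s$. We first show that, except with exponentially small probability, $\mathcal E$ implies

$$\|V^S_{(i)}\|_2\le f(S)/\sqrt s\qquad\text{for all close }S\text{ and all }i\notin T. \tag{19}$$

Condition on $A_S$ if $i\in S$, and on $A_{S\cup T}$ otherwise. The row $V^S_{(i)}$ is then a centered Gaussian vector. Its mean squared norm is at most $Cf(S)^2/m$ whenever the conditioned columns obey the bounds in $\mathcal E$.

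A nonzero centered Gaussian vector $\zeta$ satisfies $\mathbb E\exp(\|\zeta\|_2^2/(4\mathbb E\|\zeta\|_2^2))\le\sqrt2$, by diagonalization and Jensen's inequality. Each pair $(S,i)$ therefore violates (19) on $\mathcal E$ with probability at most $2e^{-m/(Cs)}$. There are at most $n^{2s+1}$ such pairs, which proves the claim.

Put $\lambda_0=C_0t_0/\mu$ and $\lambda_1=(1+\lambda_0)\lambda_0$. Define

$$\Phi(S)=\begin{cases}f(S)+\lambda_0g(S)&\text{if }S\text{ is close},\\ f(S)+\lambda_1g(S)&\text{otherwise.}\end{cases}$$

We show that $\Phi(S')\le\mu\Phi(S)+C\nu$, and we may assume $J\ne\emptyset$.

Suppose that $S$ is close or that $S'$ is not close. Then $\tau\le Cf/\sqrt s$ in Lemma 5, by (19) or by $|S'\setminus T|\ge s$, respectively. Now (13) and (18) give $g'\le C(\varepsilon f+\nu)$, with $C$ independent of $s$ and $\gamma_0$. Hence

$$\Phi(S')\le f'+\lambda_1g'\le(\theta+C_0/\sqrt m+C\lambda_1\varepsilon)f+\mu\lambda_0g+C\nu.$$

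Choose $s$ and $\gamma_0$ so that $C\lambda_1\varepsilon\le(\mu-\theta)/2$. The right side is then at most $\mu\Phi(S)+C\nu$ for large $m$.

In the remaining case $S$ is not close and $S'$ is close. Then $|J|<s$ and $g'\le f'$, so (18) gives

$$\Phi(S')\le(1+\lambda_0)\left(\sqrt{s/k}+C_0/\sqrt m\right)f+\mu\lambda_1g+C\nu\le\mu\Phi(S)+C\nu$$

for large $m$.

In both cases (a) and (b), induction from an arbitrary first support $T^1$ gives $f(T^j)\le C(\mu^j\|X\|_F+\nu)$. Lemma 5 converts this into the stated error bound. None of the events used depends on $E$ or $X^0$. ∎

*Proof of Proposition 2:* Use the representations in the proof of Lemma 7, with $M=T$. Since the nonzero rows of $X$ are orthonormal,

$$\|V^S_{(i)}\|_2^2=\begin{cases}\chi^2_k/\chi^2_{d+1},&i\in S,\\ \omega^2m^{-2}\|G_i\|_2^2\,(\|G_i\|_2^2+\chi^2_{k-1}),&i\in T,\\ \omega^2m^{-2}\|G_i\|_2^2\,\chi^2_k,&i\notin S\cup T.\end{cases}$$

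Here each $\chi^2_q$ denotes a variable with that law, and $\|G_i\|_2^2$ has the law $\chi^2_d$. By chi-squared tail bounds and a union bound, the three expressions converge in probability, uniformly in $i$, to

$$\frac\rho{1-\rho},\qquad \omega^2(1-\rho),\qquad \omega^2\rho(1-\rho).$$

The first limit is strictly the largest when $\omega(1-\rho)<\sqrt\rho$. With probability tending to one, SHTP therefore selects $S$ again. ∎

## References

[1] J. D. Blanchard, M. Cermak, D. Hanle, and Y. Jing, "Greedy algorithms for joint sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[2] S. Foucart, "Hard thresholding pursuit: an algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, pp. 2543–2563, 2011.

[3] S. Foucart, "Recovering jointly sparse vectors via hard thresholding pursuit," in *Proc. SampTA*, 2011.

[4] Y.-B. Zhao and Z.-Q. Luo, "Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms," arXiv:2007.01451.

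[5] J. Shen and P. Li, "A tight bound of hard thresholding," arXiv:1605.01656.

[6] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.

[7] Y. C. Eldar and H. Rauhut, "Average case analysis of multichannel sparse recovery using convex relaxation," *IEEE Trans. Inform. Theory*, vol. 56, pp. 505–519, 2010.

[8] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, pp. 1135–1146, 2012.

[9] J. D. Blanchard and M. E. Davies, "Recovery guarantees for rank aware pursuits," *IEEE Signal Process. Lett.*, vol. 19, pp. 427–430, 2012.

[10] K. Lee, Y. Bresler, and M. Junge, "Subspace methods for joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, pp. 3613–3641, 2012.

[11] J. Kim, J. Wang, L. T. Nguyen, and B. Shim, "Joint sparse recovery using signal space matching pursuit," arXiv:1912.12804.

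[12] A. Dey and D. Donoho, "Optimal vector compressed sensing using James Stein shrinkage," arXiv:2505.00326.

[13] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[14] U. Ayaz, S. Dirksen, and H. Rauhut, "Uniform recovery of fusion frame structured sparse signals," arXiv:1407.7680.

[15] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.

[16] J. D. Blanchard, C. Cartis, and J. Tanner, "Compressed sensing: How sharp is the restricted isometry property?" *SIAM Review*, vol. 53, pp. 105–125, 2011.

[17] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.

[18] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

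[19] M. Ledoux, *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[20] N. Halko, P.-G. Martinsson, and J. A. Tropp, "Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions," *SIAM Review*, vol. 53, pp. 217–288, 2011.
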